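\documentclass{amsart}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{K_{3,3}}

\begin{document}

\title{Win-Lose Games without an Odd $K_{3,3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Win-lose bimatrix game, odd subdivision, Pfaffian graph, undominated cycle, Nash equilibrium}

\begin{abstract}
An undominated induced cycle in the digraph of a win-lose bimatrix game yields a Nash equilibrium. Such cycles underlie the algorithms for planar games (Addario-Berry, Olver and Vetta, 2007 \cite{AOV}) and $\K$-minor-free games (Datta and Krishnamurthy, 2010 \cite{DK}). An oriented $\K$, however, need not have one.

We show that only \emph{odd} subdivisions of $\K$, those whose nine paths all have odd length, can stand in the way. A game whose graph has no such subgraph has a pure equilibrium or an undominated induced cycle, and one can be found in polynomial time. These graphs are the bipartite graphs all of whose subgraphs are Pfaffian, and they exclude no fixed minor. Among classes closed under subgraphs and bicontraction, theirs is the largest in which the cycles always exist. We also find an equilibrium in polynomial time when each $3$-connected piece of the graph is either of this kind or cubic. This covers all three classes of \cite{DK}.
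\end{abstract}

\maketitle

\section{Introduction}

Every finite game has an equilibrium, by Nash's theorem of 1951 \cite{Nash}, but computing one appears to be hard. The problem is PPAD-complete (Daskalakis, Goldberg and Papadimitriou \cite{DGP}), already for two players (Chen, Deng and Teng \cite{CDT}). Abbott, Kane and Valiant \cite{AKV} reduced the two-player case to win-lose games, in which every payoff is $0$ or $1$. Recently, Batziou, Fearnley, Ghosh and Savani \cite{BFGS} proved hardness even when each row and column of each payoff matrix has at most three ones.

The tractable classes that concern us are defined through the bipartite digraph of the game. Codenotti, Leoncini and Resta \cite{CLR} solved the case where all in-degrees and out-degrees are at most two. Addario-Berry, Olver and Vetta \cite{AOV} solved planar games by looking for an \emph{undominated induced cycle}, and observed that an oriented $\K$ can have none. Datta and Krishnamurthy took this method beyond the plane. Their main result, which they state with logarithmic space bounds, includes the following.

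\begin{theorem}[Datta and Krishnamurthy, 2010 \cite{DK}]\label{thm:DK}
A Nash equilibrium of a win-lose game can be found in polynomial time if every triconnected component of its graph is planar, $K_5$ or the M\"obius ladder $V_8$. In particular, this holds for $\K$-minor-free games.
\end{theorem}

The graph of a game is bipartite, so a subdivided $\K$ can sit in it in several ways. It is \emph{odd} if its nine paths have odd length, that is, if one of its two triples of branch vertices consists of rows and the other of columns. Excluding a minor ignores this distinction. We ask whether the subdivisions that are not odd can ever destroy all undominated induced cycles, and prove that they cannot. We obtain polynomial time algorithms for the following classes.
\begin{enumerate}
\item Games with no odd $\K$. Here the equilibrium is pure, or uniform on an undominated induced cycle.
\item Games in which every subgraph that is a subdivision of a $3$-connected graph has no odd $\K$ or has maximum degree three.
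\end{enumerate}

Class (1) contains the $\K$-minor-free games. It also contains every game in which at most two columns have more than two neighbours. Subdividing each edge of an arbitrary graph once gives such a graph, so class (1) lies in no proper minor-closed class. Class (2) contains class (1) and the games of Theorem~\ref{thm:DK}. Our bounds concern time only.

We also determine the reach of the cycle method. For a class of bipartite graphs closed under subgraphs and bicontraction, the method works exactly when $\K$ is not a member (Theorem~\ref{thm:char}).

The one substantial result that we import is a theorem of Thomas and Whalen \cite{TW}. The use of undominated cycles comes from \cite{AOV}, and stitching across separating pairs comes from \cite{DK}. Our main new step is stitching across separating triples. We do not rely on the planar results quoted in \cite{DK}, one of which is false as stated there (see Appendix~\ref{app}).

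Section~\ref{sec:outline} sketches the argument and Section~\ref{sec:back} collects definitions and graph-theoretic facts. The proofs are in Section~\ref{sec:main}, and Section~\ref{sec:end} lists open problems.

\section{Outline of Proof}\label{sec:outline}

\subsection{Games with no odd $\K$}

We recurse along separators of at most three vertices. When no suitable separator is left, the graph is planar by \cite{TW}, and it is so well connected that every directed face is undominated.

At a separator, we solve one side after replacing the other by a small oriented tree, called a \emph{probe}. The result is a cycle inside that side or a path across it. We then join a path from each side.

A separating triple brings a new difficulty. Its third vertex may have one out-neighbour on each of the two paths, and so dominate their union. We therefore prove a stronger statement, in which one arc $p\to r$ is marked: a cycle that contains $p$ and misses $r$ must also miss all out-neighbours of $r$. Marking an arc of a probe then keeps the third vertex away from one path. Only one mark is allowed at a time, and the larger side may be solved only once. A case analysis shows that both restrictions can be met.

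\subsection{Adding cubic components}

A cubic component may have no undominated induced cycle, but it has an equilibrium with weights $0$, $\frac12$ and $1$. We stitch such weightings across separating pairs.

\section{Background and Preliminaries}\label{sec:back}

\subsection{Win-Lose Bimatrix Games}

\begin{definition}
A \emph{win-lose game} is a pair of $0$--$1$ matrices $M_R,M_C$ of the same shape, giving the payoffs of the row and the column player. Its \emph{digraph} has the rows and columns as vertices. There is an arc from row $i$ to column $j$ if $M_R(i,j)=1$, and from column $j$ to row $i$ if $M_C(i,j)=1$. A \emph{Nash equilibrium} is a pair of mixed strategies, each supported on best responses to the other.
\end{definition}

We call rows and columns the two \emph{colours}. A \emph{digon} is a directed cycle of length two. Undirected notions, such as degree and $k$-connectivity, refer to the underlying simple graph, which we call the graph of the game.

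\begin{definition}
A directed cycle $Z$ is \emph{undominated and induced} if every vertex, on $Z$ or not, has at most one out-neighbour on $Z$.
\end{definition}

The next lemma is essentially from \cite{AOV}.

\begin{lemma}\label{lem:nash}
Let $w\ge0$ be a nonzero weighting of the vertices, and let the \emph{load} of a vertex be the total weight of its out-neighbours. If all loads are at most $1$, with equality on the support of $w$, then normalising $w$ on each colour gives a Nash equilibrium. This applies to the indicator of an undominated induced cycle. Also, if $v$ has no in-neighbour and $v\to u$ is an arc, then $v$ and $u$ form a pure equilibrium.
\end{lemma}

\begin{proof}
Each vertex of the support has an out-neighbour in it, so the support meets both colours. A player's expected payoffs are proportional to the loads, which proves the first claim. In the last claim, $v$ earns $1$ against $u$, and every strategy earns $0$ against $v$.
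\end{proof}

\subsection{Graphs with no Odd $\K$}

\begin{definition}
An \emph{odd $\K$} is a subdivision of $\K$ whose nine paths have odd length. A graph is \emph{odd-$\K$-free} if it has no such subgraph. To \emph{bicontract} a vertex of degree two is to merge it with both of its neighbours, discarding loops and repeated edges.
\end{definition}

Little \cite{Lit} proved that a bipartite graph is Pfaffian if and only if it contains no odd $\K$ whose removal leaves a graph with a perfect matching. Hence a bipartite graph is odd-$\K$-free exactly when all its subgraphs are Pfaffian. We will not need this description.

\begin{lemma}\label{lem:ops}
Taking subgraphs, bicontracting, and subdividing an edge twice all preserve the class of bipartite odd-$\K$-free graphs.
\end{lemma}

\begin{proof}
Only bicontraction needs an argument. Suppose that merging the path $u,v,t$ creates an odd $\K$. At most three of its edges meet the merged vertex, so we may assume that at most one of them comes from $t$. If there is one, extend it along $t,v,u$. This gives an odd $\K$ in the original graph.
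\end{proof}

\begin{theorem}[Thomas and Whalen \cite{TW}]\label{thm:TW}
Let $G$ be a $3$-connected bipartite graph with at least five vertices. Suppose that there is no partition $(V_1,V_2,X)$ of its vertices with $|V_1|,|V_2|\ge2$, $|X|=3$ and no edge between $V_1$ and $V_2$. Then $G$ is planar or contains an odd $\K$.
\end{theorem}

An example in \cite{TW} shows that $3$-connectivity alone is not enough.

\subsection{Separating Pairs and Triples}

A vertex set $X$ is \emph{separating} if $G-X$ is disconnected. We then split the components of $G-X$ into two nonempty groups. Each group, together with $X$, induces a \emph{side}. Thus edges inside $X$ belong to both sides. For a side $S$, we write $S^\circ=V(S)\setminus X$ for its set of \emph{inner} vertices.

A separating triple is \emph{proper} if no vertex is adjacent to all three of its members. In a bipartite graph, every separating triple that contains both colours is proper. A \emph{fan} from $c$ to a triple $X$ consists of three paths from $c$ to the three vertices of $X$, disjoint except at $c$.

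\begin{lemma}\label{lem:triple}
Let $G$ be $3$-connected, bipartite and odd-$\K$-free.
\begin{enumerate}
\item[(a)] If $X$ is a proper triple, each component of $G-X$ has at least four vertices.
\item[(b)] Let $S$ be a side of a proper triple $X$. Add to $S$ a new fan to $X$, with any path lengths that keep the graph bipartite. One length may be zero. The result is odd-$\K$-free.
\item[(c)] If $G$ has no proper triple, then $G$ is planar.
\end{enumerate}
\end{lemma}

\begin{proof}
By Menger's theorem, every vertex of a component $U$ of $G-X$ has a fan to $X$ inside $U\cup X$.

(a) All degrees are at least three. So $|U|\neq1$, since $X$ is proper. Also $|U|\ne2$, since adjacent vertices have no common neighbour. In particular, every component contains both colours. If $|U|=3$, then $U$ is a path $u,v,u'$. Write $X=\{x,y,z\}$ with $x$ adjacent to $v$. Both $u$ and $u'$ are then adjacent to $y$ and $z$. In another component, take a fan from a vertex $c$ of the colour of $u$, and extend it by the edge $xv$. This gives an odd $\K$ with branch triples $\{u,u',c\}$ and $\{v,y,z\}$.

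(b) The other side has an inner vertex of the same colour as the centre of the new fan. Add its fan to $S$, obtaining a subgraph of $G$. Then adjust the path lengths in steps of two, using Lemma~\ref{lem:ops}.

(c) By Theorem~\ref{thm:TW}, it suffices to rule out a partition $(V_1,V_2,X)$ as described there. Since $X$ is not proper, some vertex $g$, say in $V_1$, is adjacent to all of $X$. By $3$-connectivity, some $u\in V_1\setminus\{g\}$ has a neighbour $x\in X$.

Suppose that $u$ has no fan to $X$ in $G-g$. Then a set $C\not\ni u$ of at most two vertices meets all paths from $u$ to $X$ in $G-g$. It contains $x$. So $C\cup\{g\}$ is a separating triple with both colours, which is proper, a contradiction.

Hence $u$ has such a fan. A neighbour of $x$ in $V_2$ also has a fan to $X$. These two fans and the edges from $g$ to $X$ form an odd $\K$, again a contradiction.
\end{proof}

\section{Finding a Nash Equilibrium}\label{sec:main}

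We first set up the stronger statement that we prove by induction.

\begin{definition}
An \emph{instance} is a nonempty bipartite odd-$\K$-free digraph $D$ in which every vertex has an in-neighbour and at most one arc is \emph{marked}. The marked arc is always written $p\to r$. A vertex set $Z$ is \emph{clean} in $D$ if the following hold.
\begin{enumerate}
\item[(C1)] Every vertex has at most one out-neighbour in $Z$.
\item[(C2)] If there is a marked arc, $p\in Z$ and $r\notin Z$, then $r$ has no out-neighbour in $Z$.
\end{enumerate}
A directed path or cycle is clean if its vertex set is. An induced subdigraph inherits the mark if it contains both $p$ and $r$.
\end{definition}

A \emph{call} obtains a clean cycle of an instance with fewer vertices. In the next four lemmas, all other work takes polynomial time. Their proofs are given in the subsections below.

An instance is \emph{reduced} if it is strongly connected and has no digon, no cut vertex and no vertex of degree two. All its degrees are then at least three.

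\begin{lemma}\label{lem:easy}
A clean cycle of an instance that is not reduced can be found with at most one call.
\end{lemma}

\begin{lemma}\label{lem:face}
A clean cycle of a reduced $3$-connected instance with no proper triple can be found without calls.
\end{lemma}

\begin{lemma}\label{lem:pair}
Let a reduced instance have a separating pair whose sides have $a$ and $b$ inner vertices. Then $a,b\ge2$. A clean cycle can be found with at most two calls, on at most $a+3$ and $b+3$ vertices respectively.
\end{lemma}

\begin{lemma}\label{lem:three}
Let a reduced $3$-connected instance have a proper triple whose sides have $a\le b$ inner vertices. Then $a\ge4$. A clean cycle can be found with at most four calls on at most $a+6$ vertices each, and at most one call on at most $b+6$ vertices.
\end{lemma}

Together they give the following.

\begin{lemma}\label{lem:clean}
Every instance has a clean cycle, and one can be found in polynomial time.
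\end{lemma}

\begin{proof}
One of the four lemmas always applies, and we can find out which by trying all sets of at most three vertices. Existence follows by induction on the number $n$ of vertices, and the recursion has depth at most $n$.

Put $m(n)=\max(1,n-9)$, and let $\gamma$ bound the number of leaves of the recursion for $n\le10$. We claim that there are always at most $\gamma\, m(n)^3$ leaves. Let $n\ge11$. In Lemma~\ref{lem:pair} we have $n=a+b+2$, and $m(a+3)+m(b+3)\le m(n)$. In Lemma~\ref{lem:three}, put $i=a-3$ and $j=b-3$. Then $m(a+6)=i$, $m(b+6)=j$ and $m(n)=i+j$. Since $i\le j$, we have $4i^3+j^3\le(i+j)^3$. The claim follows by induction.
\end{proof}

For the larger class we need one more lemma, proved in Subsection~\ref{sub:cubic}. Let $\mathcal B$ be the class of bipartite graphs in which every subgraph that is a subdivision of a $3$-connected graph is odd-$\K$-free or has maximum degree three.

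\begin{lemma}\label{lem:half}
Let $D$ be a nonempty digraph whose graph is in $\mathcal B$ and in which every vertex has an in-neighbour. A weighting as in Lemma~\ref{lem:nash}, with values in $\{0,\frac12,1\}$, can be found in polynomial time.
\end{lemma}

We can now prove our main results.

\begin{theorem}\label{thm:main}
A Nash equilibrium of a win-lose bimatrix game can be found in polynomial time if its graph
\begin{enumerate}
\item is odd-$\K$-free, or more generally
\item belongs to $\mathcal B$.
\end{enumerate}
In case (1) the equilibrium is pure, or uniform on an undominated induced cycle.
\end{theorem}

\begin{proof}
If there are no arcs, any pair of pure strategies is an equilibrium. Otherwise, set the isolated vertices aside. If a remaining vertex has no in-neighbour, Lemma~\ref{lem:nash} gives a pure equilibrium. If not, apply Lemma~\ref{lem:clean} with no mark, or Lemma~\ref{lem:half}. Give the isolated vertices weight zero and use Lemma~\ref{lem:nash}.
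\end{proof}

\begin{theorem}\label{thm:char}
Let $\mathcal G$ be a class of bipartite graphs closed under subgraphs and bicontraction. The following are equivalent.
\begin{enumerate}
\item Every strongly connected orientation of a graph in $\mathcal G$ with at least one edge has an undominated induced cycle.
\item $\K\notin\mathcal G$.
\end{enumerate}
\end{theorem}

\begin{proof}
An odd $\K$ can be bicontracted to $\K$. So under (2) all members of $\mathcal G$ are odd-$\K$-free, and Lemma~\ref{lem:clean} gives (1). The converse is the observation of \cite{AOV}. Orient $\K$ by $r_i\to c_i$, and $c_i\to r_j$ for $j\ne i$. Every directed cycle contains two of the $r_i$, and any two of them have a common in-neighbour.
\end{proof}

\begin{remark}
If a graph contains a subdivision of a $3$-connected graph $H$, then so does one of its triconnected components. Planar graphs and $K_5$ contain no subdivision of $\K$, and $V_8$ is cubic. Hence $\mathcal B$ contains the graphs of Theorem~\ref{thm:DK}. It also allows $\K$, or any other cubic graph, as a component.
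\end{remark}

\subsection{Reducing an Instance}

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
We apply the first of the following steps that is possible.

\emph{A digon.} It satisfies (C1), because $D$ is bipartite. If it violates (C2), then it contains $p$ and an out-neighbour of $r$. These have the same colour, so they coincide. Then $p$ and $r$ form a digon, and that digon is clean.

\emph{$D$ is not strongly connected.} Make a call on a strong component that no arc enters. Outside vertices have no out-neighbour on the resulting cycle, so it is clean in $D$.

\emph{A cut vertex.} Both sides are strongly connected. Make a call on one of them, choosing the one with the marked arc if there is one. An outside vertex has at most one out-neighbour in that side.

In the remaining case, some vertex $v$ meets exactly two arcs, $u\to v$ and $v\to t$, where $u\neq t$.

\emph{Deletion.} Suppose that $t$ has another in-neighbour. A clean cycle $Z$ of $D-v$ satisfies (C1) in $D$. It violates (C2) only if $v=r$ and $u,t\in Z$. In that case, replace the part of $Z$ from $u$ to $t$ by $u\to v\to t$. Only $u$ gains an out-neighbour on the cycle, and it loses its old successor. The new cycle contains $r$, so it is clean.

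\emph{Contraction.} Suppose that $v$ is the only in-neighbour of $t$. This step uses no other property of the instance. Merge $u,v,t$ into a vertex $u^*$. Drop the mark if it is on an arc at $v$, and keep its image otherwise. Let $Z'$ be a clean cycle of the result. If $u^*\notin Z'$, put $Z=Z'$. Otherwise let $s$ be the successor of $u^*$. Form $Z$ by replacing $u^*$ with $u$ if $u\to s$ is an arc, and with $u\to v\to t$ if it is not.

The vertices $v$ and $t$ each have only one in-neighbour, so (C1) carries over to $Z$. Also $Z$ contains both or neither of $v,t$, which gives (C2) for a dropped mark. For a kept mark we have $r\notin\{v,t\}$. Then $p\in Z$ and $r\notin Z$ imply the same for their images and $Z'$, so (C2) carries over as well.
\end{proof}

\subsection{Undominated Faces}

\begin{proof}[Proof of Lemma~\ref{lem:face}]
By Lemma~\ref{lem:triple}(c), we can embed $D$ in the plane. Consider a directed cycle $Z$ that encloses as few faces as possible. An arc inside $Z$ would extend, by strong connectivity, to a directed cycle in the closed disc or to a directed path across it. Either gives a directed cycle enclosing fewer faces. So some face is bounded by a directed cycle $Z$, and we can find one by inspecting the faces.

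A chord of $Z$ would give a separating pair. Suppose that a vertex $g\notin Z$ has two neighbours $x,y$ on $Z$. They have the same colour, so they are not consecutive on $Z$. The path $x,g,y$ and a curve through the face form a closed curve with vertices of $Z$ on both sides. Thus $\{x,g,y\}$ is a separating triple with both colours, which is proper, a contradiction.

So $Z$ is induced and every other vertex has at most one neighbour on it. This gives (C1). It also gives (C2), since $r\to p$ is not an arc.
\end{proof}

\subsection{Stitching Paths Together}\label{sub:stitch}

Here $D$ is reduced. Either $X$ is a separating pair, or $D$ is $3$-connected and $X$ is a proper triple. The sides are $S$ and $T$, in either order.

A side \emph{feeds} $x\in X$ if it contains an in-neighbour of $x$. Each vertex of $X$ is fed by at least one side. Let $\Gamma(S)$ be the set of pairs of vertices of $X$ that have a common in-neighbour in $S$. The two vertices of such a pair have the same colour and are fed by $S$. No set that is clean in $S$ contains both.

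\begin{definition}
For distinct $u,v\in X$, a \emph{$u$--$v$ link} of $S$ is a directed path $L$ from $u$ to $v$ in $S$ that is clean in $S$ and contains no out-neighbour of $v$. If $X=\{u,v,t\}$, the link is \emph{quiet} when
\begin{itemize}
\item $t\notin L$,
\item $t$ has no out-neighbour in $L\cap S^\circ$, and
\item if $t=r$, then $p\notin L\cap S^\circ$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:stitch}
Let $L$ be a $u$--$v$ link of $S$ and $L'$ a $v$--$u$ link of $T$. If $X$ has a third vertex $t$, assume that $L$ avoids $t$ and that $L'$ is quiet. Then $Z=L\cup L'$ is a clean cycle of $D$.
\end{lemma}

\begin{proof}
The cycle $Z$ meets the two sides in the vertex sets of $L$ and $L'$. All neighbours of an inner vertex lie in its own side. So (C1) holds at inner vertices, and (C2) holds if $r$ is inner. Each of $u,v$ has one out-neighbour on the link that it starts and none on the other.

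It remains to consider $t$. Its out-neighbours on $Z$ all lie on $L$, so there is at most one. If $t=r$ and $p\in Z$, then $p\in L$, since $L'$ is quiet. Then $S$ contains the marked arc, and $t$ has no out-neighbour on $L$.
\end{proof}

\begin{definition}
A clean cycle of $S$ is \emph{final} if it contains no pair from $\Gamma(T)$. When $|X|=3$, a link of $S$ is \emph{final} if it contains all of $X$ and $T$ feeds its first vertex.
\end{definition}

\begin{lemma}\label{lem:final}
A final cycle or link $Z$ of $S$ yields a clean cycle of $D$. This takes no call if $|X|=2$, and at most one call, on at most $|T^\circ|+6$ vertices, if $|X|=3$.
\end{lemma}

\begin{proof}
Suppose first that $|X|=3$ and $X\subseteq Z$. Delete $S^\circ\setminus Z$. Every remaining vertex still has an in-neighbour, so we obtain an instance $D'$. All neighbours in $D'$ of a deleted vertex lie on $Z$, which is clean in $S$. So a deleted vertex has at most one out-neighbour in $D'$. If $r$ is deleted and $p$ is not, then $r$ has none. Hence every clean cycle of $D'$ is clean in $D$.

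Since $Z$ has no chords, each vertex of $Z\cap S^\circ$ has one entering and one leaving arc in $D'$. Apply the contraction step of Lemma~\ref{lem:easy} as long as two such vertices are consecutive. At most three remain, and we make the call.

Otherwise $Z$ is a cycle with at most two vertices in $X$. It satisfies (C1) in $D$, because it contains no pair from $\Gamma(T)$. It can violate (C2) only if $r\in T^\circ$ and $Z\cap X=\{p,q\}$, where $r\to q$ is an arc. In that case, replace the part of $Z$ from $p$ to $q$ by $p\to r\to q$. Now (C2) holds, and only the in-neighbours of $r$ need to be checked for (C1).

The vertex $p$ has lost its old successor. The vertex $q$ is not an in-neighbour of $r$, as there are no digons. Nor is a third vertex of $X$, as the triple is proper. An in-neighbour of $r$ in $T^\circ$ has the colour of $p$ and $q$, so it has no out-neighbour on $Z$.
\end{proof}

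We write $u\Rightarrow v$ for a new directed path from $u$ to $v$, with one arc if the colours of $u$ and $v$ differ and two arcs otherwise.

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
All degrees are at least three, so $a,b\ge2$. If some side $S$ feeds both vertices of $X$ and $\Gamma(T)\subseteq\Gamma(S)$, a call on $S$ returns a final cycle.

Otherwise $\Gamma(S)=\Gamma(T)=\emptyset$, and we can write $X=\{x,y\}$, where $S$ feeds only $x$ and $T$ feeds only $y$. In particular, $x$ and $y$ are not adjacent. Add $x\Rightarrow y$ to $S$, and $y\Rightarrow x$ to $T$. Each side contains an undirected path between $x$ and $y$, so both results are instances by Lemma~\ref{lem:ops}. A call on either gives a final cycle, or a cycle consisting of the new path and a link. Apply Lemma~\ref{lem:final} or Lemma~\ref{lem:stitch}.
\end{proof}

\subsection{Stitching across a Triple}

Let $X=\{x,y,z\}$ be a proper triple, labelled in any order. To \emph{probe} a side is to make one of the following additions to it and then make a call.

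\begin{lemma}\label{lem:probe}
Each addition below turns a side $S$ into an instance with at most $|S^\circ|+6$ vertices. A call on it yields either a clean cycle of $S$ or a link of $S$ as described.
\begin{enumerate}
\item[(P1)] If $S$ feeds $x$ and $y$ but not $z$, add $x\Rightarrow z$. The link is a $z$--$x$ link.
\item[(P2)] If $S$ feeds $x$ and $y$, and these have the same colour, add a vertex $c$ with $x\to c$, $y\to c$ and $c\Rightarrow z$. The link is a quiet link from $z$ to $x$ or to $y$.
\item[(P3)] If $S$ feeds $z$, add a vertex $c$ of the colour opposite to $y$, with $z\Rightarrow c$, $c\Rightarrow x$ and $c\to y$. Call this probe $F(z;x,y)$. The link is a $y$--$z$ link, or an $x$--$z$ link avoiding $y$. If $x$ and $y$ have the same colour, the resulting cycle or link does not contain both.

If $S$ does not contain the marked arc of $D$, we may mark $c\to y$. Call this probe $F^*(z;x,y)$. An $x$--$z$ link obtained from it is quiet.
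\item[(P4)] If $S$ feeds only $z$, add $z\Rightarrow y\Rightarrow x$. The link is a $y$--$z$ link or a quiet $x$--$z$ link.
\end{enumerate}
\end{lemma}

\begin{proof}
At most three vertices are added, every vertex has an in-neighbour, and Lemma~\ref{lem:triple}(b) excludes an odd $\K$. No added arc is already in $S$, since an added arc between vertices of $X$ enters a vertex that $S$ does not feed.

Let $Z$ be the cycle returned. If it uses an added arc, it consists of one added path between vertices of $X$ and one path in $S$. In (P4) this holds because $y$ can be entered only along $z\Rightarrow y$. The path in $S$ is a link, since $Z$ is clean.

In (P2), suppose that $Z$ uses $x\to c$. Then $c$ is the only out-neighbour of $y$ on $Z$, so $y\notin Z$. If $y=r$ and $p\in S^\circ$, then (C2) gives $p\notin Z$. So the link is quiet.

In (P3), apply (C1) at $c$. For $F^*$, (C2) shows that $y$ has no out-neighbour on an $x$--$z$ link. The last condition for quietness holds because $S$ does not contain the marked arc of $D$.

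In (P4), if $Z$ uses $y\Rightarrow x$, the only out-neighbour of $y$ on $Z$ lies on that path. The last condition holds because $S$ does not feed $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Lemma~\ref{lem:triple}(a) gives $a\ge4$. In each case below we show one of two things.
\begin{enumerate}
\item[(A)] A single call on one side, possibly with a probe, returns a final cycle.
\item[(B)] There is a list of at most three probes for each side with the following property. If we run the whole list of either side and get no final result, then one probe of the other side gives a final result or two links to which Lemma~\ref{lem:stitch} applies.
\end{enumerate}
This suffices. Under (B), we run the list of the smaller side first and stop at the first final result. By Lemma~\ref{lem:final}, a final result costs at most one more call, whose size is bounded as for a probe of the opposite side. So the stated numbers of calls hold under both (A) and (B).

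\smallskip
\noindent\textbf{Case 1: some side $S$ feeds all of $X$, and $\Gamma(T)\subseteq\Gamma(S)$.} A call on $S$ gives (A).

\smallskip
\noindent\textbf{Case 2: neither of $\Gamma(S),\Gamma(T)$ contains the other.} Then all of $X$ has one colour, so the sides share no arc. Name them so that $T$ does not contain the marked arc. Label $X$ so that $xy\in\Gamma(S)$ and $yz\in\Gamma(T)$. Consider the probe $F(x;z,y)$ of $S$ and the probe $F^*(z;x,y)$ of $T$. Neither result contains the pair $xy$ or the pair $yz$.

If $xz$ belongs to $\Gamma$ of some side, the result on that side has at most one vertex in $X$. It is then a final cycle, which gives (A). Otherwise any resulting cycle is final. If both results are links, we have a $z$--$x$ link of $S$ avoiding $y$ and a quiet $x$--$z$ link of $T$. This gives (B).

\smallskip
Assume from now on that Cases 1 and 2 do not apply. Name the sides so that $\Gamma(T)\subseteq\Gamma(S)$. Then $S$ fails to feed some vertex $z$. So $T$ feeds $z$, and $\Gamma(S)\subseteq\{xy\}$. Also $\Gamma(T)=\emptyset$, since otherwise Case 1 would apply to $T$. Two situations remain.
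\begin{itemize}
\item[(I)] $\Gamma(S)=\{xy\}$. Then $S$ feeds $x$ and $y$, which have the same colour. We will probe $T$ only by (P3), starting at $z$. So no result on either side contains both $x$ and $y$, and every resulting cycle is final.
\item[(II)] $\Gamma(S)=\emptyset$. Every resulting cycle is final. The side $T$ also fails to feed some vertex, say $x$, and $S$ feeds $x$. This situation is symmetric under exchanging $(S,z)$ with $(T,x)$.
\end{itemize}

\smallskip
\noindent\textbf{Case 3: both ends of the marked arc lie in $X$.} Both sides feed $r$. In (I), colours force $p=z$, and we may take $r=y$. In (II) we have $r=y$, and by symmetry we may take $p=z$.

Probe $T$ with $F(z;x,y)$. A clean cycle through the added vertices contains $z$ and its added successor. It therefore avoids $y$, by (C1) at $z$. By (C2), the link is a quiet $x$--$z$ link. Probe $S$ with (P1). Its $z$--$x$ link avoids $y$ or is final. This gives (B).

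\smallskip
In the remaining cases, at most one side contains the marked arc.

\smallskip
\noindent\textbf{Case 4: (I) holds and $T$ contains the marked arc.} The probe $F(z;x,y)$ of $T$ gives a link from $x$ or from $y$ to $z$. The side $S$ has no link between $x$ and $y$. So its probes $F^*(x;z,y)$ and $F^*(y;z,x)$ give a quiet $z$--$x$ link and a quiet $z$--$y$ link, respectively. This gives (B).

\smallskip
\noindent\textbf{Case 5: (I) holds and $T$ does not contain the marked arc.} The list for $S$ consists of (P2) and the two probes (P1), one for $x$ and one for $y$. The list for $T$ consists of $F^*(z;x,y)$ and $F^*(z;y,x)$.

Suppose that we have run the list for $S$. We then have links from $z$ to both $x$ and $y$, and a quiet link to one of them, say $y$. The probe $F^*(z;x,y)$ of $T$ gives a $y$--$z$ link or a quiet $x$--$z$ link. Either can be stitched.

Suppose that we have run the list for $T$. If we obtained a quiet link, we use the matching probe (P1) of $S$. Otherwise we obtained links to $z$ from both $y$ and $x$, and we use (P2). This gives (B).

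\smallskip
\noindent\textbf{Case 6: (II) holds.} If both sides feed $y$, use the symmetry to ensure that $T$ does not contain the marked arc. Otherwise, use it to ensure that $T$ does not feed $y$. Then $T$ feeds only $z$, and we may exchange $x$ and $y$ so that $x\ne p$. In either event $S$ feeds $x$ and $y$, and $T$ does not feed $x$.

Probe $T$ with $F^*(z;x,y)$ in the first event, and with (P4) in the second. We claim that a resulting link provides one of the following:
\begin{itemize}
\item a quiet link of $T$ from $x$ or from $y$ to $z$; or
\item an $x$--$z$ link avoiding $y$ and a $y$--$z$ link avoiding $x$, where $x$ and $y$ have the same colour.
\end{itemize}

We may assume that the probe gave a $y$--$z$ link $L$ that is not quiet. Since $T$ does not feed $x$, the link avoids $x$ and meets the last condition for quietness. So $x$ has an out-neighbour $v\in L\cap T^\circ$. Let $L'$ consist of $x\to v$ followed by the rest of $L$.

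No vertex of $T$ has $x$ as an out-neighbour. So $L'$ satisfies (C1) and contains no out-neighbour of $z$. For (C2), suppose that $T$ contains the marked arc and $p\in L'$. Then $p\ne x$, so $p\in L$. If $r\in L$, then $r$ is the successor of $p$ and lies on $L'$. If not, $r$ has no out-neighbour on $L$, and hence none on $L'$. Thus $L'$ is an $x$--$z$ link avoiding $y$.

If $v$ is the successor of $y$ on $L$, then $x$ and $y$ have the same colour, and the second outcome holds. Otherwise $y$ has no out-neighbour on $L'$. Our choice of $T$ rules out $y=r$ with $p\in T^\circ$, so $L'$ is quiet. This proves the claim.

In the first outcome, the matching probe (P1) of $S$ gives a link that is final or can be stitched. In the second, (P2) gives a link that can be stitched. So (B) holds, where the list for $S$ consists of the two probes (P1) and, if colours permit, (P2).
\end{proof}

\subsection{Cubic Components}\label{sub:cubic}

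Call a weighting as in Lemma~\ref{lem:nash} a \emph{solution} if it takes values in $\{0,\frac12,1\}$ and every vertex of weight $\frac12$ has in-degree at least two. The indicator of an undominated induced cycle is a solution. The games in the next lemma were solved in \cite{CLR}. We include a proof because we need the condition on in-degrees.

\begin{lemma}\label{lem:sparse}
If all in-degrees of a nonempty digraph are $1$ or $2$, and all out-degrees are at most $2$, then a solution can be found in polynomial time.
\end{lemma}

\begin{proof}
If a vertex has no out-neighbour, delete it, recurse, and give it weight zero.

Suppose that a vertex $u$ has exactly one out-neighbour $v$ of in-degree two. Delete the arc $u\to v$ and recurse. Then $v$ receives weight $0$ or $1$. If its weight is $1$, set the weight of the other out-neighbour of $u$, if any, to $0$. That vertex has no in-neighbour besides $u$. In both events we have a solution once the arc is restored.

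Otherwise, give weight $\frac12$ to all vertices of in-degree two. Each vertex has two such out-neighbours or none. For each vertex with none, give one of its out-neighbours weight $1$. All other weights are $0$. Every load is then $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
We find a solution recursively. A digon gives one at once. If $D$ is not strongly connected, recurse on a strong component that no arc enters. If $D$ has a cut vertex, recurse on a side. In both cases we extend the solution by zero.

Next, suppose that a separating pair $\{x,y\}$ has sides $S,T$, neither of which is a path. We use the terms of Subsection~\ref{sub:stitch}. If $S$ feeds both vertices and $\Gamma(T)\subseteq\Gamma(S)$, a solution of $S$ extends by zero. The same holds with the sides exchanged.

Otherwise we may assume that $S$ feeds only $x$, that $T$ feeds only $y$, and that $x$ and $y$ are not adjacent. Add $x\Rightarrow y$ to $S$ and $y\Rightarrow x$ to $T$. Each result arises from a subgraph of $D$ by shortening a path of degree-two vertices by an even amount, so its graph is in $\mathcal B$. Let $w_S$ and $w_T$ be solutions. The second vertex of each added path has in-degree one, so its weight is $0$ or $1$.

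If that weight is $0$ in $w_S$, restrict $w_S$ to $S-y$ and extend by zero. The restriction is nonzero, because the support of $w_S$ contains a directed cycle, and this cycle avoids the added path. Loads in $S$ do not change, and those in $T^\circ$ are at most $w_S(x)\le1$. So we have a solution. The same applies to $w_T$.

If both weights are $1$, then under $w_S$ the arcs of $S$ give load $0$ to $x$ and load $1$ to $y$. Under $w_T$, the arcs of $T$ give load $1$ to $x$ and load $0$ to $y$. Use $w_S$ on $S-y$ and $w_T$ on $T-x$. Inner vertices keep their loads, and $x$ and $y$ have load $1$. Again we have a solution.

If there is no such separating pair, the graph either has at most two vertices of degree above two, and so is planar, or is a subdivision of a $3$-connected graph. Indeed, with three or more such vertices, parallel edges or a separating pair after suppressing the degree-two vertices would give two sides that are not paths. If the maximum degree is at most three, strong connectivity lets us apply Lemma~\ref{lem:sparse}. Otherwise the graph is odd-$\K$-free, and we apply Lemma~\ref{lem:clean}.

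For the running time, consider the number of edges minus the number of vertices of the connected graphs that occur. A step with two recursive calls splits it into two positive parts, and does not increase the number of vertices. Every other step removes vertices and does not increase it. So there are polynomially many calls.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

Among classes of graphs closed under subgraphs and bicontraction, $\K$ is the only obstruction to undominated induced cycles. The games with no odd $\K$ can be solved in polynomial time, and cubic components can be added without losing tractability.

Two questions remain open here. First, our obstruction ignores directions. Must a strongly connected game with no undominated induced cycle contain an odd \emph{directed} subdivision of the orientation used in Theorem~\ref{thm:char}? Second, our recursion is sequential, and we do not know whether these games can be solved in NC.

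\appendix

\section{The Cycle Need Not Bound a Face}\label{app}

The paper \cite{DK} quotes, as Theorem~3.4 of \cite{AOV}, the statement that a non-trivial strongly connected bipartite planar digraph has an undominated \emph{facial} cycle. Here is a counterexample.

Take the cycle $Z$ given by $r_1\to c_1\to r_2\to c_2\to r_1$. Add the path $c_1\to r_3\to c_3$ and the arcs $c_3\to r_1$ and $c_3\to r_2$. The result is a subdivided $K_4$. Exactly two of its faces are directed, namely $Z$ and $Y=(r_1,c_1,r_3,c_3)$.

Take a primed mirror copy with the colours exchanged, and join $v$ to $v'$ for each $v\in Y$. Orient one of these four edges towards the copy and the other three away from it. The digraph is bipartite and strongly connected. It is a subdivision of a $3$-connected planar graph, so its faces do not depend on the embedding.

Each of the four new faces contains an arc $u\to v$ and its copy $u'\to v'$, and so is not directed. The only directed faces are therefore $Z$ and $Z'$, which are dominated by $c_3$ and $c_3'$. The cycle $Y$ is undominated and induced, in line with Lemma~\ref{lem:clean}, but it no longer bounds a face.

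\end{document}
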